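\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\emph{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Schr\"odinger observability from point sensors]
{Observability for one-dimensional Schr\"odinger equations from point sensors and singular measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

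\begin{abstract}
We ask which measures observe the Schr\"odinger equation on $\R$ with a real bounded potential, in $L^2$ and with no loss of derivatives. Point sensors can do so: for each such potential, the set $\Z\cup\alpha\Z$ is observable if and only if $\alpha$ is badly approximable. We also settle finite unions of lattices through the origin and periodic measures, and we characterize all observable translation bounded measures in terms of the stationary equation. The main step concerns any measure whose mass on intervals of some fixed length is bounded above and below: its observations over any two bounded time intervals are equivalent. Consequently, a translation bounded measure which is observable in some time is observable in every time $T$, with cost at most $Ce^{C/T}$. This rate is optimal when the support is not the whole line.
\end{abstract}
\maketitle

\section{Introduction}
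\subsection{Main results}
Let $V\in L^\infty(\R)$ be real-valued, and let $u$ solve
\begin{equation}\label{equ:LS}
i\partial_t u-\partial_x^2u+V(x)u=0,\qquad u_{|t=0}=u_0\in L^2(\R).
\end{equation}
Let $\nu$ be a positive Borel measure on $\R$ which is \emph{translation bounded}, that is, $[\nu]:=\sup_x\nu([x,x+1))<\infty$. Then $u$ has a trace in $L^2((0,T);L^2(\nu))$, bounded in terms of $\|u_0\|_{L^2}$ (Corollary~\ref{cor:adm}). We call $\nu$ \emph{observable in time $T$} if the reverse inequality
\begin{equation}\label{def:ob}
\|u_0\|_{L^2(\R)}^2\le K\int_0^T\!\!\int_\R|u(t,x)|^2\dd\nu(x)\dd t
\end{equation}
holds for all $u_0$, and we write $K(T)\in(0,\infty]$ for the best constant.

Su, Sun and Yuan \cite{SSY} proved that $K(T)\le Ce^{C/T^2}$ when $\nu=\mathbf 1_\Omega\dd x$ and $\Omega$ is a thick set. They point out that the propagation of smallness behind their low-frequency estimate holds from sets of any positive dimension. Their high-frequency estimate, on the other hand, uses $|\Omega|>0$ to bound $\int_{\Omega\cap I}\cos^2(\lambda(x-x_0))\dd x$ from below on unit intervals $I$. We ask how small the observation region can really be. Which singular measures are observable? Can a discrete set of fixed sensors be observable?

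There is a reason to expect that it cannot. By Dirichlet's approximation theorem, $\sin(\pi qx)$ is as small as we like on any given finite set for suitable integers $q$. In particular, finitely many points never observe the free Dirichlet problem on $(0,1)$ in $L^2$. On the line the answer is different.

\begin{theorem}\label{thm:lattice}
Let $V\in L^\infty(\R)$ be real-valued, let $\alpha_1,\dots,\alpha_n>0$, and set $\Lambda=\Z\cup\alpha_1\Z\cup\dots\cup\alpha_n\Z$. The following are equivalent.
\begin{enumerate}
\item The counting measure of $\Lambda$ is observable in some time.
\item There is $C>0$ such that, for all $T>0$ and all solutions of \eqref{equ:LS},
\[
\|u_0\|^2_{L^2(\R)}\le Ce^{\frac CT}\sum_{x\in\Lambda}\int_0^T|u(t,x)|^2\dd t .
\]
\item $\displaystyle\inf_{q\in\Z,\ q\ge1}\ q\max_{1\le j\le n}\dist(q\alpha_j,\Z)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (iii) does not involve $V$. For $n=1$ it says that $\alpha_1$ is badly approximable, which holds for $\sqrt2$ and fails for almost every number. For $n\ge2$ it holds almost everywhere, by the Borel--Cantelli lemma. Thus two generic lattices are not enough, and three are. By scaling, the theorem applies to every dilate of $\Lambda$, so the density of the sensors can be arbitrarily small.
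\end{remark}

Periodic measures also admit a criterion which is independent of the potential.

\begin{theorem}\label{thm:periodic}
Let $V\in L^\infty(\R)$ be real-valued, and let $\nu$ be $1$-periodic with $\nu([0,1))=1$. Set $\widehat\nu(p)=\int_{[0,1)}e^{-2\pi ipx}\dd\nu$ for $p\in\Z$. If $\sup_{p\ge1}|\widehat\nu(p)|<1$, then $K(T)\le Ce^{C/T}$ for some $C$ and all $T>0$. Otherwise $\nu$ is not observable in any time.
\end{theorem}

For example, the periodized middle-third Cantor measure is observable, since $|\widehat\nu(p)|=\prod_{j\ge1}|\cos(2\pi p3^{-j})|\le\frac12$ for $p\ge1$.

Both theorems come from a general characterization. Adding a constant to $V$ does not change $|u|$, so we may state it for $V\ge1$. For an interval $I=[a,b)$, let $3I$ be the concentric half-open interval of length $3|I|$.

\begin{definition}\label{def:thick}
Let $\nu$ be translation bounded.

(a) Given $L>0$ and $0<\zeta\le1$, we call $\nu$ \emph{$(L,\zeta)$-thick} if
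\[
\zeta L\le\nu([x,x+L))\le\zeta^{-1}L\quad\text{for all }x\in\R .
\]
We write $L_*\in[0,\infty]$ for the infimum of the $L$ for which this holds with some $\zeta$.

(b) Given $V\ge1$, we call $\nu$ \emph{$V$-thick} if there are $R\ge1$ and $\eta>0$ such that, for every $\lambda>1$, every interval $I$ of length $R\lambda$ and every real solution of $-\varphi''+V\varphi=\lambda^2\varphi$,
\begin{equation}\label{def:Vthick}
\int_{3I}\varphi^2\dd x\le4\int_I\varphi^2\dd x\quad\Longrightarrow\quad
\int_{3I}\varphi^2\dd\nu\ge\eta\int_I\varphi^2\dd x .
\end{equation}
\end{definition}

In the next two statements, $\kappa$ denotes an absolute constant.

\begin{theorem}\label{thm:char}
Let $V\in L^\infty(\R)$ with $V\ge1$, and let $\nu$ be translation bounded. The following are equivalent.
\begin{enumerate}
\item $\nu$ is observable in some time.
\item There is $C>0$ such that $K(T)\le Ce^{C/T}$ for all $T>0$.
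\item $\nu$ is $V$-thick.
\end{enumerate}
When they hold, $L_*$ is finite and
\begin{equation}\label{est:rate}
\frac{L_*^2}{128}\le\liminf_{T\to0}T\log K(T)\le\limsup_{T\to0}T\log K(T)\le\kappa L_*^2 .
\end{equation}
\end{theorem}

\begin{remark}
For a thick set, (i) is known from \cite{SSY}, so (ii) lowers the cost $Ce^{C/T^2}$ obtained there to $Ce^{C/T}$. If $\operatorname{supp}\nu\ne\R$, then $L_*>0$, and \eqref{est:rate} shows that this rate is optimal.
\end{remark}

The passage from (i) to (ii) rests on the following inequality, which assumes no observability at all. It applies, for instance, to the counting measure of $\Z$.

\begin{theorem}\label{thm:time}
Let $V\in L^\infty(\R)$ be real-valued, let $\nu$ be $(L,\zeta)$-thick, and let $T_0>0$. There is $C=C(\|V\|_\infty,L,\zeta,T_0)$ such that, for all $0<T\le T_0$ and all solutions of \eqref{equ:LS},
\[
\int_0^{T_0}\!\!\int_\R|u|^2\dd\nu\dd t\le Ce^{\frac{\kappa L^2}{T}}\int_0^{T}\!\!\int_\R|u|^2\dd\nu\dd t .
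\]
\end{theorem}

The duality between observation and control \cite[Chapter 11]{TW} turns these results into exact controllability, in particular by point actuators on $\Z\cup\sqrt2\,\Z$.

\begin{corollary}
Under the equivalent conditions of Theorem~\ref{thm:char}, for all $T>0$ and $u_0,u_1\in L^2(\R)$ there is $f\in L^2((0,T);L^2(\nu))$ which steers the solution of $i\partial_tu-\partial_x^2u+Vu=f\nu$ from $u_0$ at time $0$ to $u_1$ at time $T$.
\end{corollary}

\subsection{Previous results}
Huang, Wang and Wang \cite{HWW} showed that a measurable set observes the free equation on $\R$ in some time exactly when it is thick. Arbitrary times and bounded potentials were reached in \cite{SSY}, which is the work closest to ours. The potentials $|x|^{2m}$ with $0<m\le1$ are treated in \cite{CLL,Wa}. For $\frac12<m<1$ the minimal observation time is governed by a critical density scale of the set \cite{Wa}, whereas Theorem~\ref{thm:char} rules out a finite positive minimal time for bounded potentials. For higher dimensions see \cite{GK}. In all of these papers the observation is absolutely continuous.

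For null sets, Yu and Huang \cite{YH} showed that positive Hausdorff content, which suffices for the heat equation, does not suffice for the Schr\"odinger equation on the circle. Burq, Germain, Sorella and Zhu \cite{BGSZ} studied the observation of toral eigenfunctions by general measures, and the quantity $\sup_{p\ne0}|\widehat\nu(p)|$ already appears in their estimates. For the free equation on the circle, the analogue of Theorem~\ref{thm:periodic} is elementary in large time. The point here is that $V$ is an arbitrary bounded function on the line.

Diophantine conditions are classical in the pointwise control of strings, beams and finite networks, where they typically measure a loss of derivatives \cite{AT,DZ}. See also \cite{AS} for finitely many point sources for the wave equation on $\R$. An arithmetic condition governs the discrete Schr\"odinger equation on $\Z$ \cite{WZ}. Stable recovery from infinitely many fixed sensors has been studied for diffusions of bandlimited data \cite{AGHJKR}, and uniqueness for Schr\"odinger equations from discrete sets at two times is studied in \cite{JPR}. We know of no earlier proof of \eqref{def:ob} for a discrete set, even when $V=0$.

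\subsection{Comments on the proof}
A wave of frequency $\lambda$ travels a distance of order $\lambda$ in unit time. This is why the intervals in \eqref{def:Vthick} grow with $\lambda$, and it explains Theorem~\ref{thm:lattice}. The function $\sin(\pi qx)$ vanishes on $\Z$. Along $\alpha\Z$, its phase modulo $\pi$ drifts by an amount of order $q\dist(q\alpha,\Z)$ over a distance $q$. The wave is detected when this drift is bounded below. To show that no potential can compensate for a small drift, we use Wiener's spectral measure of $V$ to find places where $V$ acts like a constant.

The equivalence of (i) and (iii) in Theorem~\ref{thm:char} follows from the resolvent test of Burq--Zworski and Miller \cite{BZ,Mi05}. The difficulty is to reach small times. The usual route, followed in \cite{SSY}, needs a resolvent estimate that improves at high frequency, and it is proved there through a lower bound on unit intervals that fails for point sensors.

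We proceed differently. The values of a stationary solution at three points satisfy a linear relation whose coefficients are entire functions of the energy, of order $\frac12$. After multiplication by a function of small exponential type, this relation expresses second differences of $(-\partial_x^2+V-z)^{-1}u_0$ through the observations over a short time. When $z\approx\lambda^2$, we take the points at distance about $\max(1,T\lambda)$ from each other. At this spacing the second difference operator can be inverted with no loss in $\lambda$. Finally we draw the points at random according to $\nu$.

Several ingredients have classical sources. The reduction of point interactions to a difference equation is in \cite[Chapter III.2]{AGHH}, and operators that annihilate the traces of a string are used throughout \cite{DZ}. Multipliers of exponential type go back in control theory to \cite{FR}. The rate $e^{CL^2/T}$ on bounded domains, and the use of the heat semigroup for the lower bound, are found in \cite{Mi04}.

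Section~\ref{S:not} fixes notation and Section~\ref{S:res} contains the resolvent estimates. Theorems~\ref{thm:time} and~\ref{thm:char} are proved in Sections~\ref{S:time} and~\ref{S:char}, and Theorems~\ref{thm:lattice} and~\ref{thm:periodic} in Section~\ref{S:ex}. Two standard constructions are carried out in the appendices.

\section{Notation and conventions}\label{S:not}
From now on $1\le V\le M$. Let $H=-\partial_x^2+V$ with domain $H^2(\R)$, so that $H\ge1$ and $u(t)=e^{itH}u_0$. We write $\|\cdot\|$, $\|\cdot\|_I$ and $\|\cdot\|_\nu$ for the norms of $L^2(\R)$, $L^2(I)$ and $L^2(\nu)$. We set $\langle\xi\rangle=1+|\xi|$ and $\sinc w=(\sin w)/w$. The Fourier transform on $\R$ is unitary. Summing the Sobolev inequality over unit intervals gives
\begin{equation}\label{est:trace}
\int_J|f|^2\dd\nu\le C[\nu]\,\|f\|_J\|f\|_{H^1(\R)}\quad\text{if $J$ is a half-line or }J=\R .
\end{equation}

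Let $\mathcal D\subset H^2(\R)$ be the dense subspace of functions with bounded spectral support for $H$. If $w\in\mathcal D$ and $m$ is continuous on the spectral support of $w$, then $m(H)w\in\mathcal D$. In particular it can be evaluated at points.

A \emph{solution at energy $E\in\mathbb C$} is a solution of $-\varphi''+V\varphi=E\varphi$. For $\mu>0$, the quantity $\mathcal E_\mu=|\varphi'|^2+\mu^2|\varphi|^2$ has derivative $2\re\big((V-E+\mu^2)\varphi\overline{\varphi'}\big)$. Hence
\begin{equation}\label{est:gron}
\mathcal E_\mu(y)\le\mathcal E_\mu(x)\exp\Big(\frac{M+|E-\mu^2|}{\mu}|x-y|\Big).
\end{equation}
Let $s(x,\cdot\,;E)$ be the solution with value $0$ and derivative $1$ at $x$. If $\varphi_1,\varphi_2$ are solutions with $\varphi_1\varphi_2'-\varphi_1'\varphi_2=1$, then
\begin{equation}\label{equ:s}
s(x,y;E)=\varphi_1(x)\varphi_2(y)-\varphi_2(x)\varphi_1(y).
\end{equation}
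This function is entire in $E$. By \eqref{est:gron} it is $O(e^{C\sqrt{|E|}})$, locally uniformly in $(x,y)$. If $f\in H^2(\R)$ and $\varphi$ is the solution at energy $E$ with the same Cauchy data as $f$ at $a$, then
\begin{equation}\label{equ:duh}
f(x)=\varphi(x)-\int_a^xs(y,x;E)\,(H-E)f(y)\dd y .
\end{equation}

Let $\gamma$ be the positively oriented boundary of $\{\re z>0,\ |\im z|<1\}$. For $z\in\gamma$ we set $\lambda_z=\sqrt{1+\re z}$. Then
\begin{equation}\label{est:gamma}
\lambda_z\ge1,\qquad|z-\lambda_z^2|\le\sqrt2,\qquad\dist(z,[1,\infty))\ge1 .
\end{equation}
In particular $H-z$ is an isomorphism from $H^1(\R)$ to $H^{-1}(\R)$, and its inverse has norm at most $1$ on $L^2(\R)$.

\section{Resolvent estimates}\label{S:res}
In this section, constants depend only on $M$ unless otherwise indicated.

\subsection{Traces of the resolvent}
\begin{lemma}\label{le:res}
Let $z\in\gamma$, $\lambda=\lambda_z$ and $A\ge1$. Let $\nu_1,\nu_2$ be positive measures with $\nu_i([x,x+\lambda))\le A\lambda$ for all $x$. Then
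\[
\|(H-z)^{-1}(h\nu_1)\|_{\nu_2}\le CA\|h\|_{\nu_1}\quad\text{for all }h\in L^2(\nu_1).
\]
\end{lemma}
\begin{proof}
By \eqref{est:trace}, $h\nu_1\in H^{-1}(\R)$. Put $\omega=\lambda+i/\lambda$. The operator $\mathcal R_0=(-\partial_x^2-\omega^2)^{-1}$ has kernel $\frac i{2\omega}e^{i\omega|x-y|}$, of modulus at most $\frac1{2\lambda}e^{-|x-y|/\lambda}$. The integral of this bound in one variable is at most $CA$ against $\nu_i$, and equals $1$ against Lebesgue measure. By Schur's test, $\mathcal R_0$ has norm at most $CA$ from $L^2(\nu_1)$ to $L^2(\nu_2)$. It has norm at most $C\sqrt A$ from $L^2(\nu_1)$ to $L^2(\R)$ and from $L^2(\R)$ to $L^2(\nu_2)$. The function $W=V-z+\omega^2$ is bounded by $M+5$, and we conclude from
\[
(H-z)^{-1}=\mathcal R_0-\mathcal R_0W\mathcal R_0+\mathcal R_0W(H-z)^{-1}W\mathcal R_0 .\qedhere
\]
\end{proof}

For $u_0\in\mathcal D$, $0<\tau\le1$ and $z\in\gamma$, define
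\begin{equation}\label{def:fz}
f_z=(H-z)^{-1}\sinc(\tau(H-z))u_0\in\mathcal D .
\end{equation}
The second factor provides decay, since
\begin{equation}\label{est:sinc}
|\sinc(\tau(E-z))|\le C\tau^{-1}\langle E-\lambda_z^2\rangle^{-1}\quad\text{for }E\in\R .
\end{equation}

\begin{lemma}\label{le:contour}
For every translation bounded $\nu$ and every $S>0$,
\[
\int_{-S}^S\|u(t)\|_\nu^2\dd t\le Ce^{2S}\int_\gamma\|f_z\|_\nu^2\,|\mathrm dz| .
\]
\end{lemma}
\begin{proof}
Cauchy's formula and the spectral theorem give $u(t)=-\frac1{2\pi i}\int_\gamma e^{itz}f_z\dd z$. The integrand is $O(|z|^{-2})$ in $H^2(\R)$, so we may evaluate at a point $x$. Up to constant factors, the two half-lines of $\gamma$ contribute $e^{\mp t}\int_0^\infty e^{it\xi}f_{\xi\pm i}(x)\dd\xi$, to which we apply Plancherel's theorem. On the vertical segment we use $|e^{itz}|\le e^{|t|}$ and the Cauchy--Schwarz inequality. It remains to integrate in $x$ against $\nu$.
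\end{proof}

\begin{corollary}\label{cor:adm}
If $\nu$ is translation bounded, then $\int_{-S}^S\|u(t)\|_\nu^2\dd t\le C\|u_0\|^2$ for $u_0\in\mathcal D$, with $C=C(M,[\nu],S)$.
\end{corollary}
\begin{proof}
Take $\tau=1$. Lemma~\ref{le:res} gives $\|f_z\|_\nu\le C\|\sinc(H-z)u_0\|$. Now use Lemma~\ref{le:contour}, the spectral theorem and \eqref{est:sinc}.
\end{proof}

The trace of $u$ is therefore defined for all $u_0\in L^2(\R)$ by continuity. For $u_0\in H^1(\R)$ it agrees with the pointwise trace, by \eqref{est:trace}.

\subsection{A three-point relation}
\begin{lemma}\label{le:s}
Let $z\in\gamma$, $\lambda=\lambda_z$ and $0<y-x\le5\lambda$.
\begin{enumerate}
\item If $E\in[\lambda^2/4,\infty)$, or if $E\in\mathbb C$ and $|E-\lambda^2|\le3$, then $|s(x,y;E)|\le C\lambda^{-1}$.
\item If $E\in(-\infty,\lambda^2/4)$, then $|s(x,y;E)|\le C\lambda^{-1}e^{(y-x)\sqrt{\lambda^2-E}}$.
\item $|s(x,y;z)|\ge c\,(y-x)\lambda^{-2}$.
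\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use \eqref{est:gron} with $\mu=\sqrt E$ in the first case and $\mu=\lambda$ in the second. For (ii), use it with $\mu=\sqrt{\lambda^2-E}\ge\lambda/2$, noting that $|E-\mu^2|\le2\mu^2$.

For (iii), let $\varphi=s(x,\cdot\,;z)$ and $J=[x,y]$. By \eqref{est:gron}, $c\le\mathcal E_\lambda\le C$ on $J$. Integrating by parts,
\[
Q:=\varphi'(y)\overline{\varphi(y)}=\int_J\big(|\varphi'|^2+V|\varphi|^2\big)-z\|\varphi\|_J^2 .
\]
The integral is at least $\|\varphi\|_J^2$, so $|Q|\ge\|\varphi\|_J^2$ by \eqref{est:gamma}. Taking real parts gives $\|\varphi'\|_J^2\le|Q|+\lambda^2\|\varphi\|_J^2$. Thus $c|J|\le\int_J\mathcal E_\lambda\le3\lambda^2|Q|\le C\lambda^2|\varphi(y)|$.
\end{proof}

We call $(x_j)_{j\in\Z}$ a \emph{$d$-net} if $x_{j+1}-x_j\ge d$ and $x_{j+1}-x_{j-1}\le5d$ for all $j$. Given such a net, define
\begin{align*}
\Delta_j(E)f&=s(x_{j-1},x_{j+1};E)f(x_j)-s(x_j,x_{j+1};E)f(x_{j-1})-s(x_{j-1},x_j;E)f(x_{j+1})\\
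&=:\sum_{|k-j|\le1}c_{jk}(E)f(x_k).
\end{align*}
By \eqref{equ:s}, $-\Delta_j(E)f$ is the determinant of the values of $f,\varphi_1,\varphi_2$ at the three points. Hence
\begin{equation}\label{equ:three}
\Delta_j(E)\varphi=0\quad\text{for every solution $\varphi$ at energy }E .
\end{equation}
The next lemma is the operator form of this identity.

\begin{lemma}\label{le:three}
For every $w\in\mathcal D$ and $j\in\Z$, we have $\sum_{|k-j|\le1}\big(c_{jk}(H)w\big)(x_k)=0$.
\end{lemma}
\begin{proof}
Let the spectral support of $w$ lie in $[1,r-1]$. For $|E|=r$, the functional calculus defines $h_E=(H-E)^{-1}w\in\mathcal D$. By Cauchy's formula, the sum in question equals $-\frac1{2\pi i}\oint_{|E|=r}\Delta_j(E)h_E\dd E$. By \eqref{equ:duh} and \eqref{equ:three},
\[
\Delta_j(E)h_E=-\sum_{|k-j|\le1}c_{jk}(E)\int_{x_j}^{x_k}s(y,x_k;E)w(y)\dd y .
\]
The right-hand side is entire in $E$, so the contour integral vanishes.
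\end{proof}

We now invert the difference operator. The constant depends on $\lambda$ only through $\lambda/d$.

\begin{proposition}\label{prop:inv}
Let $z\in\gamma$, $\lambda=\lambda_z$ and $1\le d\le\lambda$. For every $d$-net and every $f\in H^1(\R)$,
\[
\sum_j|f(x_j)|^2\le C\Big(\frac\lambda d\Big)^6\sum_j|\lambda\Delta_j(z)f|^2 .
\]
\end{proposition}
\begin{proof}
We omit the argument $z$ in $s$. Using Lemma~\ref{le:s}(iii), define
\[
F(x)=\frac{f(x_j)s(x,x_{j+1})+f(x_{j+1})s(x_j,x)}{s(x_j,x_{j+1})}\quad\text{for }x\in[x_j,x_{j+1}] .
\]
The function $F$ is continuous, agrees with $f$ on the net, and is a solution at energy $z$ between consecutive points. Since $(f(x_j))\in\ell^2$, Lemma~\ref{le:s}(iii) and \eqref{est:gron} give $F\in H^1(\R)$. Moreover,
\[
(H-z)F=\sum_jN_j\delta_{x_j},\qquad N_j=F'(x_j^-)-F'(x_j^+).
\]
Let $\varphi$ be the solution that equals $F$ on $[x_{j-1},x_j]$. Then $F=\varphi-N_js(x_j,\cdot)$ on $[x_j,x_{j+1}]$, and \eqref{equ:three} yields
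\[
\Delta_j(z)f=\Delta_j(z)F=N_j\,s(x_{j-1},x_j)\,s(x_j,x_{j+1}).
\]
By Lemma~\ref{le:s}, $(N_j)\in\ell^2$ and $|N_j|/d\le C(\lambda/d)^3|\lambda\Delta_j(z)f|$. Finally, apply Lemma~\ref{le:res} with $\nu_1=\nu_2=d\sum_j\delta_{x_j}$, $A=2$ and $h(x_j)=N_j/d$. It gives $\sum_j|F(x_j)|^2\le C\sum_j|N_j/d|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:time}}\label{S:time}
We use the following classical multiplier, constructed in Appendix~\ref{AppA}.

\begin{lemma}\label{le:mult}
Let $A\ge1$ and $0<\tau\le1$. There is a probability measure $\rho$ on $[-\tau,\tau]$ such that $P(w)=\int e^{itw}\dd\rho(t)$ satisfies $|P(\xi)|\le e^{-A\sqrt{|\xi|}}$ for all real $\xi$ with $\sqrt{|\xi|}\ge22A/\tau$.
\end{lemma}

The key estimate bounds the trace of the resolvent by a short observation.

\begin{proposition}\label{prop:key}
Let $\nu$ be $(1,\zeta)$-thick, let $0<\tau\le\frac18$ and $u_0\in\mathcal D$, and set
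\[
g(E,x)=\frac1{\sqrt{2\pi}}\int_{-2\tau}^{2\tau}e^{-itE}u(t,x)\dd t .
\]
There is $C=C(M,\zeta)$ such that, for every $z\in\gamma$, the function \eqref{def:fz} satisfies
\[
\|f_z\|_\nu^2\le C\tau^{-8}e^{\frac{1100}\tau}\int_\R\frac{\|g(E,\cdot)\|_\nu^2}{\langle E-\lambda_z^2\rangle^2}\dd E .
\]
\end{proposition}
\begin{proof}
Let $\lambda=\lambda_z$ and $d=\max(1,\tau\lambda/200)$. Then $1\le d\le\lambda$ and $\lambda/d\le200/\tau$. In the first two steps we fix an arbitrary $d$-net.

\smallskip
\textbf{Step 1.} Damping the coefficients. Take $P$ from Lemma~\ref{le:mult} with $A=5d$. We have $|P|\le1$ on $\R$, and $|P(w)-1|\le e^{3/8}-1<\frac12$ for $|w|\le3$. Set
\[
P_z(E)=P(E-\lambda^2)/P(z-\lambda^2),
\]
so that $P_z(z)=1$. We claim that
\begin{equation}\label{est:cP}
|c_{jk}(E)P_z(E)|\le C\lambda^{-1}e^{\frac{550}\tau}\quad\text{if }E\in\R\text{ or }|E-z|\le1 .
\end{equation}
By Lemma~\ref{le:s}(i), only real $E<\lambda^2/4$ need an argument. For these, put $r=\sqrt{\lambda^2-E}>\frac{\sqrt3}2\lambda$. Lemma~\ref{le:s}(ii) gives $|c_{jk}(E)|\le C\lambda^{-1}e^{5dr}$. If $r\ge110d/\tau$, then $|P_z(E)|\le2e^{-5dr}$. If $r<110d/\tau$, then $d>\tau\lambda/200$, so $d=1$ and $e^{5dr}\le e^{550/\tau}$. This proves \eqref{est:cP}.

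\smallskip
\textbf{Step 2.} Estimate on the net. Consider the entire functions
\[
m_{jk}(E)=\frac{c_{jk}(z)-c_{jk}(E)P_z(E)}{E-z}\,\sinc(\tau(E-z)).
\]
They satisfy $m_{jk}(H)u_0=c_{jk}(z)f_z-c_{jk}(H)P_z(H)f_z$. Lemma~\ref{le:three}, applied to $w=P_z(H)f_z$, therefore gives
\begin{equation}\label{equ:rep}
\Delta_j(z)f_z=\sum_{|k-j|\le1}\big(m_{jk}(H)u_0\big)(x_k).
\end{equation}
We bound the quotient in $m_{jk}$ by \eqref{est:cP}, using the maximum principle in the disc $|E-z|\le1$. Together with \eqref{est:sinc}, this shows that
\begin{equation}\label{est:m}
|\lambda\, m_{jk}(E)|\le C\tau^{-1}e^{\frac{550}\tau}\langle E-\lambda^2\rangle^{-2}\quad\text{for }E\in\R .
\end{equation}
Since $c_{jk}$ has exponential type zero, $m_{jk}$ has exponential type at most $2\tau$. By the Paley--Wiener theorem, $\widehat{m_{jk}}$ is supported in $[-2\tau,2\tau]$. Hence
\[
\big(m_{jk}(H)u_0\big)(x)=\frac1{\sqrt{2\pi}}\int_{-2\tau}^{2\tau}\widehat{m_{jk}}(t)u(t,x)\dd t=\frac1{\sqrt{2\pi}}\int_\R m_{jk}(E)g(E,x)\dd E .
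\]
Insert this in \eqref{equ:rep}, and use \eqref{est:m}, the Cauchy--Schwarz inequality and Proposition~\ref{prop:inv}. We obtain
\begin{equation}\label{est:net}
\sum_j|f_z(x_j)|^2\le C\tau^{-8}e^{\frac{1100}\tau}\sum_jG(x_j),\qquad G(x)=\int_\R\frac{|g(E,x)|^2}{\langle E-\lambda^2\rangle^2}\dd E .
\end{equation}
Here $C$, $f_z$ and $G$ do not depend on the net.

\smallskip
\textbf{Step 3.} Averaging over nets. Let $J_l=[ld,(l+1)d)$ for $l\in\Z$. Since $d\ge1$, we have $\zeta d/2\le\nu(J_l)\le2d/\zeta$. Choose the points $x_j\in J_{2j}$ independently, each according to the normalized restriction of $\nu$. Every outcome is a $d$-net. Taking expectations in \eqref{est:net},
\[
\sum_j\int_{J_{2j}}|f_z|^2\dd\nu\le4\zeta^{-2}C\tau^{-8}e^{\frac{1100}\tau}\sum_j\int_{J_{2j}}G\dd\nu .
\]
The same holds for the intervals $J_{2j+1}$, and we add the two inequalities.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:time}]
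Replace $u$ by $u(L^2t,Lx)$, $V$ by $L^2V(Lx)$ and $\nu$ by $L^{-1}\nu(L\,\cdot)$, and then add a constant to the potential. This replaces $T$ by $T/L^2$ and reduces the problem to $L=1$ and $1\le V\le M$. By Corollary~\ref{cor:adm} we may assume $u_0\in\mathcal D$.

The integral $\int_\gamma\langle E-\lambda_z^2\rangle^{-2}|\mathrm dz|$ is bounded uniformly in $E\in\R$. Lemma~\ref{le:contour}, Proposition~\ref{prop:key} and Plancherel's theorem thus give
\[
\int_{-S}^S\|u(t)\|_\nu^2\dd t\le Ce^{2S}\tau^{-8}e^{\frac{1100}\tau}\int_{-2\tau}^{2\tau}\|u(t)\|_\nu^2\dd t .
\]
Apply this to $u(\cdot+2\tau)$ with $\tau=\min(T/4,1/8)$ and $S=T_0+1$. The theorem follows, with $\kappa=4401$ for instance.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{S:char}
By \eqref{est:trace} and Corollary~\ref{cor:adm}, the restriction map $H^2(\R)\to L^2(\nu)$ is an admissible observation operator for $e^{itH}$. The resolvent test \cite[Theorem 5.1]{Mi05} therefore takes the following form.

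\begin{lemma}[\cite{BZ,Mi05}]\label{le:hautus}
A translation bounded measure $\nu$ is observable in some time if and only if there is $C>0$ such that
\begin{equation}\label{est:hautus}
\|f\|^2\le C\|(H-E)f\|^2+C\|f\|_\nu^2\quad\text{for all }f\in H^2(\R),\ E\in\R .
\end{equation}
\end{lemma}

We also need a lower bound for the cost, proved in Appendix~\ref{AppB}.

\begin{proposition}\label{prop:lower}
Let $\nu$ be translation bounded and let $\ell>0$ be such that $\inf_x\nu([x,x+\ell))=0$. There is $C$, depending only on $M$, $[\nu]$ and $\min(\ell,1)$, such that
\[
K(T)\ge\frac1{CT}\exp\Big(\frac{\ell^2}{128T}-CT\Big)\quad\text{for all }T>0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textbf{Step 1.} (i) is equivalent to (ii). Assume $K(T_0)<\infty$. Proposition~\ref{prop:lower} applies to every $0<\ell<L_*$. It shows that $L_*<\infty$, and it gives the first inequality in \eqref{est:rate}. If $L_*=0$, that inequality holds because $K$ is nonincreasing. For every $L>L_*$, the measure $\nu$ is $(L,\zeta)$-thick for some $\zeta$, so Theorem~\ref{thm:time} gives $K(T)\le CK(T_0)e^{\kappa L^2/T}$ for $T\le T_0$. This proves (ii) and the rest of \eqref{est:rate}. The converse is trivial.

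\smallskip
\textbf{Step 2.} (i) implies (iii). Let $R\ge1$, $\lambda>1$ and $|I|=R\lambda$, and let $\varphi$ be a real solution at energy $\lambda^2$. On intervals $J$ with $|J|\ge1$ we have the interpolation inequality $\|\varphi'\|_J^2\le C\|\varphi\|_J(\|\varphi\|_J+\|\varphi''\|_J)$. Hence $\|\varphi'\|_{3I}\le C\lambda\|\varphi\|_{3I}$. Take a cutoff $0\le\chi\le1$, equal to $1$ on $I$ and supported in $3I$, with $|\chi^{(k)}|\le C(R\lambda)^{-k}$ for $k=1,2$. Since $(H-\lambda^2)(\chi\varphi)=-2\chi'\varphi'-\chi''\varphi$, \eqref{est:hautus} gives
\begin{equation}\label{est:local}
\|\varphi\|_I^2\le\frac{C_0}{R^2}\|\varphi\|_{3I}^2+C_0\int_{3I}\varphi^2\dd\nu ,
\end{equation}
with $C_0$ independent of $R$, $\lambda$, $I$ and $\varphi$. For $R^2\ge8C_0$, this yields \eqref{def:Vthick} with $\eta=1/(2C_0)$.

\smallskip
\textbf{Step 3.} (iii) implies (i). We verify \eqref{est:hautus}, and may take $f$ real. Let $E=\lambda^2>1$, $F=(H-E)f$ and $|I|=R\lambda$. Whether or not the premise of \eqref{def:Vthick} holds, every real solution at energy $E$ satisfies
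\[
\|\varphi\|_I\le\tfrac12\|\varphi\|_{3I}+\eta^{-1/2}\|\mathbf 1_{3I}\varphi\|_\nu .
\]
Choose $\varphi$ with the Cauchy data of $f$ at the centre of $I$. By \eqref{est:gron}, $|s(y,x;E)|\le C/\lambda$ for $x,y\in3I$. So \eqref{equ:duh} gives $\sup_{3I}|f-\varphi|\le C\lambda^{-1/2}\|F\|_{3I}$. As $|3I|+\nu(3I)\le C\lambda$, we find
\[
\|f\|_I\le\tfrac12\|f\|_{3I}+C\|\mathbf 1_{3I}f\|_\nu+C\|F\|_{3I},\qquad C=C(M,[\nu],R,\eta).
\]
Take the $\ell^2$ norm over a partition of $\R$ into such intervals $I$. Each point lies in three of the intervals $3I$, so
\[
\|f\|\le\tfrac{\sqrt3}2\|f\|+C\|f\|_\nu+C\|F\| .
\]
This proves \eqref{est:hautus} for $E>1$, and for $E=1$ by continuity. For $E<1$ it then follows from $\|(H-1)f\|\le\|(H-E)f\|$.
\end{proof}

\begin{remark}
For $V\equiv1$, the real solutions at energy $1+\xi^2>1$ are the multiples of $\cos(\xi(x-x_0))$. They obey $\varphi(x+h)+\varphi(x-h)=2\cos(\xi h)\varphi(x)$, and taking $h=|I|/2$ shows that $\|\varphi\|_{3I}\le C\|\varphi\|_I$ with $C$ absolute. By \eqref{est:local}, the premise in \eqref{def:Vthick} can then be dropped. So a translation bounded $\nu$ observes the free equation if and only if there are $R\ge1$ and $\eta>0$ with
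\[
\int_{3I}\cos^2(\xi(x-x_0))\dd\nu\ge\eta\int_I\cos^2(\xi(x-x_0))\dd x
\]
whenever $\xi>0$, $x_0\in\R$ and $|I|=R\sqrt{1+\xi^2}$. This is the oscillatory lower bound of \cite[Section 4]{SSY}, on intervals whose length grows with the frequency.
\end{remark}

\section{Proof of Theorems~\ref{thm:lattice} and~\ref{thm:periodic}}\label{S:ex}
By Theorem~\ref{thm:char}, it remains to decide when these measures are $V$-thick. We first give one sufficient and one necessary condition.

\subsection{Two tests for $V$-thickness}
\begin{lemma}\label{le:suff}
A translation bounded measure $\nu$ is $V$-thick if it has both of the following properties.
\begin{itemize}
\item[\rm(H)] There are $\lambda_0\ge1$ and $c>0$ such that $\int_J\sin^2(\lambda x+\phi(x))\dd\nu\ge c\lambda$ for all $\lambda\ge\lambda_0$, all intervals $J$ of length $\lambda$ and all real $(M/\lambda)$-Lipschitz functions $\phi$.
\item[\rm(L)] For every $\varepsilon\in(0,1)$ there are $\ell,\delta>0$ such that every interval $J$ of length $\ell$ satisfies $(\nu\otimes\nu)\{(x,y)\in J^2:\delta\le y-x\le\varepsilon\}\ge\delta$.
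\end{itemize}
\end{lemma}
\begin{proof}
Write a nonzero real solution at energy $\lambda^2>1$ in Pr\"ufer variables, $\varphi=r\sin\theta$ and $\varphi'=\lambda r\cos\theta$. Then $\theta'=\lambda-\lambda^{-1}V\sin^2\theta$. If $\lambda\ge\lambda_0$, property (H) gives $\int_J\varphi^2\dd\nu\ge c\lambda\inf_Jr^2$ whenever $|J|=\lambda$.

Suppose now that $\lambda\le\lambda_0$. There is $\varepsilon=\varepsilon(M,\lambda_0)\in(0,1)$ such that $s(x,y;\lambda^2)\ge(y-x)/2$ for $0\le y-x\le\varepsilon$. For such $x,y$ we also have $|\varphi(y)-\varphi'(x)s(x,y;\lambda^2)|\le C|\varphi(x)|$. Take $\ell,\delta$ from (L). Then
\[
r(x)^2\le C\big(\varphi(x)^2+\varphi(y)^2\big)\quad\text{whenever }\delta\le y-x\le\varepsilon,
\]
with $C=C(M,\lambda_0,\delta)$. Integrating over the set in (L) gives $\int_J\varphi^2\dd\nu\ge c'\inf_Jr^2$ whenever $|J|=\ell$.

Let $R=\max(1,\ell)$ and $|I|=R\lambda$. In both cases $\int_I\varphi^2\dd\nu\ge c''\lambda\inf_Ir^2$. By \eqref{est:gron}, $\int_I\varphi^2\dd x\le R\lambda e^{MR}\inf_Ir^2$. This proves \eqref{def:Vthick}.
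\end{proof}

The \emph{lower density} of a measurable set $B\subset\R$ is $\liminf_{S\to\infty}|B\cap[-S,S]|/(2S)$.

\begin{lemma}\label{le:nec}
Let $\nu$ be $V$-thick with constants $R,\eta$. Let $\lambda_k\to\infty$ and $\theta_k\in\R$, and let $B_k\subset\R$ be measurable sets whose lower densities are bounded below by a positive constant. Then there are $x_k\in B_k$ such that
\[
\limsup_{k\to\infty}\frac1{\lambda_k}\int_{|x-x_k|\le2R\lambda_k}\sin^2(\lambda_kx+\theta_k)\dd\nu\ge\frac{\eta R}2 .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} Choice of $x_k$. Let $V_S=V\mathbf 1_{[-S,S]}$. The measures $(2S)^{-1}|\widehat{V_S}|^2\dd\xi$ have mass at most $M^2$, so along some sequence $S_i\to\infty$ they converge vaguely to a finite measure $\sigma$. For a Schwartz function $h$, the difference $\mathbf 1_{[-S,S]}(h*V)-h*V_S$ is bounded in $L^2$ uniformly in $S$. Therefore
\begin{equation}\label{equ:wiener}
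\lim_{i\to\infty}\frac1{2S_i}\int_{-S_i}^{S_i}|h*V|^2\dd x=2\pi\int_\R|\widehat h|^2\dd\sigma .
\end{equation}
With $\Gamma(x)=e^{-x^2}$, set
\[
h_k(x)=\lambda_k^{-1}\Gamma'(x/\lambda_k),\qquad\widetilde h_k(x)=\lambda_k^{-1}\Gamma(x/\lambda_k)e^{2i\lambda_kx}.
\]
Their Fourier transforms are $i\lambda_k\xi\,\widehat\Gamma(\lambda_k\xi)$ and $\widehat\Gamma(\lambda_k(\xi-2\lambda_k))$. These are uniformly bounded and tend to $0$ at every $\xi\in\R$. Consider the functions
\[
\Phi_k(x)=\int_0^1\big(|h_k*V|^2+|\widetilde h_k*V|^2\big)(x+\lambda_ky)\dd y .
\]
By \eqref{equ:wiener} and dominated convergence, their means $\lim_i(2S_i)^{-1}\int_{-S_i}^{S_i}\Phi_k$ tend to $0$ as $k\to\infty$. The density assumption thus provides $x_k\in B_k$ with $\Phi_k(x_k)\to0$.

\smallskip
\textbf{Step 2.} Weak limits of the potential. Put
\[
a_k(y)=V(x_k+\lambda_ky),\qquad e_k(y)=e^{-2i\lambda_k(x_k+\lambda_ky)} .
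\]
Along a subsequence, $a_k\rightharpoonup a$ and $a_ke_k\rightharpoonup b$ weak-$*$ in $L^\infty(\R)$. A change of variables gives
\[
\Phi_k(x_k)=\int_0^1\big(|\Gamma'*a_k|^2+|\Gamma*(a_ke_k)|^2\big)\dd y .
\]
So the analytic functions $\Gamma'*a$ and $\Gamma*b$ vanish on $[0,1]$, and hence everywhere. Convolution with $\Gamma$ is injective on tempered distributions. It follows that $b=0$ and that $a$ is a constant in $[1,M]$. Also $e_k\rightharpoonup0$ by the Riemann--Lebesgue lemma, so
\begin{equation}\label{equ:weak}
a_k-a\rightharpoonup0\quad\text{and}\quad(a_k-a)e_k\rightharpoonup0 .
\end{equation}

\smallskip
\textbf{Step 3.} Conclusion. Let $\varphi_k$ be the solution at energy $\lambda_k^2+a$ with the same Cauchy data at $x_k$ as $\sin(\lambda_kx+\theta_k)$. For $x=x_k+\lambda_ky$, set
\[
w_k(y)=e^{-i\lambda_kx}\big(\lambda_k^{-1}\varphi_k'(x)+i\varphi_k(x)\big).
\]
Then $\varphi_k(x)=\im(e^{i\lambda_kx}w_k(y))$, and
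\[
w_k(0)=e^{i\theta_k},\qquad w_k'=\frac{a_k-a}{2i}\,(w_k-e_k\overline{w_k}).
\]
By Gr\"onwall's lemma and the Arzel\`a--Ascoli theorem, a subsequence of $w_k$ converges locally uniformly. Passing to the limit in the integrated equation with \eqref{equ:weak}, we see that the limit is constant. Hence, along this subsequence,
\begin{equation}\label{est:close}
\sup_{|x-x_k|\le2R\lambda_k}|\varphi_k(x)-\sin(\lambda_kx+\theta_k)|\to0 .
\end{equation}
Let $I_k$ be centred at $x_k$, of length $R\sqrt{\lambda_k^2+a}$. For large $k$, the interval $3I_k$ lies in the range of \eqref{est:close}, and
\[
\|\varphi_k\|_{I_k}^2=(R/2+o(1))\lambda_k,\qquad\|\varphi_k\|_{3I_k}^2=(3R/2+o(1))\lambda_k .
\]
So \eqref{def:Vthick} gives $\int_{3I_k}\varphi_k^2\dd\nu\ge(\eta R/2+o(1))\lambda_k$. Since $\nu(3I_k)=O(\lambda_k)$, the lemma follows from \eqref{est:close}.
\end{proof}

\subsection{Unions of lattices}
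\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Let $\alpha_0=1$ and let $\nu$ be the counting measure of $\Lambda$. We show that $\nu$ is $V$-thick exactly when (iii) holds.

\smallskip
\textbf{Step 1.} (iii) implies (L). Some $\alpha_j$ is irrational. Given $\varepsilon\in(0,1)$, minimality of the rotation by $\alpha_j$ shows that the integers $p$ with $p\alpha_j-\lfloor p\alpha_j\rfloor\in[\varepsilon/2,\varepsilon]$ have bounded gaps. The pairs $(\lfloor p\alpha_j\rfloor,p\alpha_j)\in\Lambda^2$ give (L) with $\delta=\varepsilon/2$.

\smallskip
\textbf{Step 2.} (iii) implies (H). Suppose that (H) fails. Then along a sequence $\lambda\to\infty$ there are intervals $J=[b,b+\lambda)$ and $(M/\lambda)$-Lipschitz functions $\phi$ with $\int_J\sin^2(\lambda x+\phi)\dd\nu=o(\lambda)$. For $0\le j\le n$, write
\[
\lambda=\frac{\pi p_j}{\alpha_j}+\varepsilon_j\quad\text{with }p_j\in\Z,\ |\varepsilon_j|\le\frac\pi{2\alpha_j},\qquad\psi_j(x)=\varepsilon_jx+\phi(x).
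\]
On $\alpha_j\Z$ we have $\lambda x+\phi\equiv\psi_j$ modulo $\pi$. Thus
\begin{equation}\label{est:sum}
\sum_{x\in\alpha_j\Z\cap J}\sin^2\psi_j(x)=o(\lambda),\qquad\Big|\sum_{x\in\alpha_j\Z\cap J}e^{2i\psi_j(x)}\Big|=\frac\lambda{\alpha_j}+o(\lambda).
\end{equation}
If $\varepsilon_j\neq0$, the partial sums of $e^{2i\varepsilon_jx}$ along $\alpha_j\Z$ are bounded by $|\sin(\varepsilon_j\alpha_j)|^{-1}\le C/|\varepsilon_j|$. The function $e^{2i\phi}$ has total variation at most $2M$ on $J$. Summation by parts therefore bounds the second sum in \eqref{est:sum} by $C/|\varepsilon_j|$. Hence $\lambda|\varepsilon_j|\le C$, and $\psi_j$ is $(C/\lambda)$-Lipschitz.

If $|\sin\psi_j|\ge2\delta$ at one point of $J$, then $|\sin\psi_j|\ge\delta$ on a subinterval of length $c\delta\lambda$. For fixed $\delta>0$ and large $\lambda$ this contradicts \eqref{est:sum}. So $\sup_J|\sin\psi_j|\to0$, and by continuity $\psi_j$ stays within $o(1)$ of a single multiple of $\pi$ on $J$. In particular,
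\[
\lambda\varepsilon_j+\phi(b+\lambda)-\phi(b)\to0\quad\text{for }0\le j\le n .
\]
Subtracting the relation for $j=0$ eliminates $\phi$:
\[
\lambda(\varepsilon_j-\varepsilon_0)=\frac{\pi\lambda}{\alpha_j}(p_0\alpha_j-p_j)\to0 .
\]
Since $p_0\sim\lambda/\pi$, this contradicts (iii). By Lemma~\ref{le:suff}, (iii) implies that $\nu$ is $V$-thick.

\smallskip
\textbf{Step 3.} Necessity of (iii). Suppose that $\nu$ is $V$-thick with constants $R,\eta$ and that (iii) fails. Then there are integers $q_k\to\infty$ and real numbers $\omega_{jk}$ with
\[
(q_k-\omega_{jk})\alpha_j\in\Z\quad\text{and}\quad q_k\omega_{jk}\to0\qquad(1\le j\le n).
\]
If all $\alpha_j$ are rational, one takes multiples of a common denominator. Let $\lambda_k=\pi q_k$ and $\theta_k=0$. Then $\sin(\lambda_kx)=0$ on $\Z$, and $|\sin(\lambda_kx)|=|\sin(\pi\omega_{jk}x)|$ on $\alpha_j\Z$.

Fix an integer $N\ge1$ and set
\[
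B_k=\{x\in\R:\ \dist(\omega_{jk}x,\Z)\le1/N\text{ for }1\le j\le n\}.
\]
This set has lower density at least $N^{-n}/2$. Indeed, divide $(\R/\Z)^n$ into $N^n$ cubes of side $1/N$. The map $x\mapsto(\omega_{jk}x)_j$ sends some set $A\subset[0,S]$ of measure at least $SN^{-n}$ into a single cube, and $A-x'\subset B_k\cap[-S,S]$ for any $x'\in A$.

If $x_k\in B_k$, $x\in\Lambda$ and $|x-x_k|\le2R\lambda_k$, then $|\sin(\lambda_kx)|\le\pi/N+o(1)$ uniformly, because $\lambda_k\omega_{jk}\to0$. Lemma~\ref{le:nec} now gives $\eta R/2\le4R[\nu]\pi^2N^{-2}$, which is false for large $N$.
\end{proof}

\subsection{Periodic measures}
\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
Assume first that $\sup_{p\ge1}|\widehat\nu(p)|<1$. By Dirichlet's approximation theorem, $\operatorname{supp}\nu\cap[0,1)$ cannot be finite. It therefore contains distinct points that are arbitrarily close. Small neighbourhoods of two such points, and their integer translates, give (L).

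The function $F(\xi)=\int_{[0,1)}e^{i\xi x}\dd\nu$ is $1$-Lipschitz and bounded by $1$, and $|F(2\pi p)|=|\widehat\nu(p)|$. Hence there is $c>0$ such that, for all $\xi\ge\pi$ and $l\in\Z$,
\[
\Big|\int_{[l,l+2)}e^{i\xi x}\dd\nu\Big|=2|\cos(\xi/2)|\,|F(\xi)|\le2-2c .
\]
It follows that $\int_{[l,l+2)}\sin^2(\lambda x+\theta)\dd\nu\ge c$ for all $\lambda\ge2$ and $\theta\in\R$. An $(M/\lambda)$-Lipschitz function varies by at most $2M/\lambda$ on $[l,l+2)$. Summing over disjoint intervals of this form inside $J$ gives (H) for large $\lambda_0$. By Lemma~\ref{le:suff}, $\nu$ is $V$-thick.

Assume now that the supremum equals $1$. Then $|\widehat\nu(p_k)|\to1$ for some $p_k\to\infty$, because $|\widehat\nu(p)|=1$ implies the same for all multiples of $p$. With $\lambda_k=\pi p_k$ and a suitable $\theta_k$, the $1$-periodic function $\sin^2(\lambda_kx+\theta_k)$ has integral $\frac12(1-|\widehat\nu(p_k)|)\to0$ against $\nu$ over a period. Lemma~\ref{le:nec} with $B_k=\R$ shows that $\nu$ is not $V$-thick.
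\end{proof}

\appendix
\section{Proof of Lemma~\ref{le:mult}}\label{AppA}
Let $N=4eA^2/\tau\ge1$ and $a_l=\tau N(N+l)^{-2}$ for $l\ge1$. Then $\sum_la_l\le\tau$. The infinite convolution $\rho$ of the uniform probability measures on $[-a_l,a_l]$ is thus supported in $[-\tau,\tau]$, and $P(\xi)=\prod_l\sinc(a_l\xi)$.

Let $Q=2A\sqrt{|\xi|}$. If $\sqrt{|\xi|}\ge22A/\tau$, then $Q\ge44A^2/\tau\ge4N$. The inequality $a_l|\xi|\ge e$ is equivalent to $N+l\le Q$, so it holds for at least $Q-N-1\ge Q/2$ indices. The corresponding factors have modulus at most $e^{-1}$, and the others at most $1$. Hence $|P(\xi)|\le e^{-Q/2}$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{AppB}
We use Davies' method of exponential weights \cite{Da}. Let $r=\ell/4$ and $x_0\in\R$. Let $f$ be a translate of a fixed smooth function, with $\|f\|=1$ and support in $|x-x_0|\le\min(\ell,1)/4$. Then $(Hf,f)\le C$. Take $u_0=e^{-TH}f$. By Jensen's inequality and the spectral theorem,
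\[
\|u_0\|^2\ge e^{-2T(Hf,f)}\ge e^{-CT},\qquad\|u(t)\|_{H^1}^2\le(Hf,f)\le C .
\]
Fix $t\in[0,T]$, and set $\omega=T-it$ and $w(\sigma)=e^{-\sigma\omega H}f$ for $0\le\sigma\le1$. Thus $w(1)=u(t)$ and $|\omega|^2\le2T^2$. For $\beta>0$, let $\psi(x)=\beta\min\big(r,(|x-x_0|-r)_+\big)$. An integration by parts gives
\[
\frac12\frac{\mathrm d}{\mathrm d\sigma}\|e^\psi w\|^2\le-T\|e^\psi\partial_xw\|^2+2|\omega|\beta\|e^\psi\partial_xw\|\,\|e^\psi w\|\le2T\beta^2\|e^\psi w\|^2 .
\]
Since $\psi=0$ on the support of $f$, we get $\|e^\psi u(t)\|\le e^{2T\beta^2}$. With $\beta=r/(4T)$,
\[
\|u(t)\|_{\{|x-x_0|\ge2r\}}\le e^{2T\beta^2-\beta r}=e^{-\frac{\ell^2}{128T}} .
\]
By \eqref{est:trace} and the embedding $H^1\subset L^\infty$,
\[
\int_0^T\|u(t)\|_\nu^2\dd t\le CT\Big(\nu\big([x_0-2r,x_0+2r)\big)+e^{-\frac{\ell^2}{128T}}\Big).
\]
Insert $u_0$ in \eqref{def:ob} and take the infimum over $x_0$. \qed

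\begin{thebibliography}{99}
\bibitem{AGHH} S. Albeverio, F. Gesztesy, R. H{\o}egh-Krohn and H. Holden, \emph{Solvable models in quantum mechanics}, Springer, 1988.
\bibitem{AGHJKR} A. Aldroubi, K. Gr\"ochenig, L. Huang, P. Jaming, I. Krishtal and J. L. Romero, \emph{Sampling the flow of a bandlimited function}, arXiv:2004.14032.
\bibitem{AS} K. Ammari and M. Sini, \emph{Controlability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors}, arXiv:2611.33568.
\bibitem{AT} K. Ammari and M. Tucsnak, \emph{Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force}, SIAM J. Control Optim. 39 (2000), 1160--1181.
\bibitem{BGSZ} N. Burq, P. Germain, M. Sorella and H. Zhu, \emph{Trace and observability inequalities for Laplace eigenfunctions on the torus}, arXiv:2507.16599.
\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004), 443--471.
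\bibitem{CLL} L. Chen, H. Liu and H. Liu, \emph{Observable sets for the Schr\"odinger equation with potential $|x|$}, arXiv:2610.09850.
\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave propagation, observation and control in 1-d flexible multi-structures}, Springer, 2006.
\bibitem{Da} E. B. Davies, \emph{Heat kernels and spectral theory}, Cambridge University Press, 1989.
\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.
\bibitem{GK} W. Green and P. Kleinhenz, \emph{Observability of Schr\"odinger equations in Euclidean space}, arXiv:2604.11695.
\bibitem{HWW} S. Huang, G. Wang and M. Wang, \emph{Observable sets, potentials and Schr\"odinger equations}, Comm. Math. Phys. 395 (2022), 1297--1343.
\bibitem{JPR} T. S. Jensen, D. Pilod and J. P. G. Ramos, \emph{Discrete unique continuation for Schr\"odinger equations}, arXiv:2611.17073.
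\bibitem{Mi04} L. Miller, \emph{How violent are fast controls for Schr\"odinger and plate vibrations?}, Arch. Ration. Mech. Anal. 172 (2004), 429--456.
\bibitem{Mi05} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. 218 (2005), 425--444.
\bibitem{SSY} P. Su, C. Sun and X. Yuan, \emph{Quantitative observability for one-dimensional Schr\"odinger equations with potentials}, arXiv:2309.00963.
\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and control for operator semigroups}, Birkh\"auser, 2009.
\bibitem{WZ} Z. Wan and H. Zhang, \emph{Observable sets for Schr\"odinger equations on combinatorial graphs}, arXiv:2511.10358.
\bibitem{Wa} Y. Wang, \emph{Observable sets for one-dimensional Schr\"odinger equations with subquadratic power potentials}, arXiv:2611.32222.
\bibitem{YH} J. Yu and S. Huang, \emph{Fractal Tur\'an--Nazarov inequality and observability for Schr\"odinger equations}, arXiv:2607.17505.
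\end{thebibliography}

\end{document}
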